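\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\prft}{\textsf{pRFT}}
\newcommand{\GST}{\mathrm{GST}}
\newcommand{\msg}[1]{\textsf{#1}}

\title{Rational Consensus in Honest Majority:\\ A Short Proof for \prft\ with a Parent Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Srivastava and Gujar proposed \prft, a protocol for atomic broadcast among $n$ players, of whom $t$ are byzantine and $k$ are rational and gain only from forks. Their main theorem says that \prft\ is $(t,k)$-robust in synchronous and partially synchronous networks when $t<n/4$ and $t+k<n/2$. Their analysis treats network partitions, deviating strategies and penalties case by case.

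This work gives a simpler proof with the same thresholds. One count and one induction show that no behaviour of the $t+k$ players produces a fork. A timing argument shows that the ledger grows when the rational players follow the protocol. Following it therefore gives them the highest possible utility, even without collateral. The published description of \prft\ is incomplete, and our proof is for the protocol completed by standard conventions: a locking rule for a block's parent, relaying of messages, adequate timeouts, and two off-by-one corrections. Some rule on parents is necessary, since with only the published checks on proposals we exhibit a fork. As in the original analysis, a non-byzantine leader's block is guaranteed acceptance only once the network is timely, and an isolated view change costs no utility.
\end{abstract}

\noindent\textbf{Keywords:} distributed consensus, blockchains, rational players, quorum intersection

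%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\emph{Distributed consensus} asks $n$ players to settle on one value although some of them misbehave~\cite{PSL}. A blockchain needs the repeated form, \emph{Atomic Broadcast} (ABC), in which the players also agree on the order of the values. In a partially synchronous network this is possible only if fewer than $n/3$ players are byzantine~\cite{DLS}.

Larger coalitions can be tolerated when some of their members respond to incentives. Srivastava and Gujar~\cite{SG} consider $t$ byzantine players together with $k$ rational players who profit from a fork and lose from a halt or from censorship. Their main result~\cite[Theorem~5]{SG} is that the protocol \prft\ solves ABC in this model for $t<n/4$ and $t+k<n/2$. The analysis has three parts: a claim about view changes, a claim about network partitions whose proof is only outlined, and a lemma that bounds the utility of each deviation using proofs of fraud and collateral. We show that none of the three is needed.

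\subsection*{Our Approach}

The original proof first argues that the rational players behave well and then deduces that there is no fork. We reverse this order, as Malkhi, Nayak and Ren~\cite{FBFT} do for a related fault model. Any two quorums of \prft\ overlap in more than $n/2$ players, and so they share an honest one. Together with a rule on parents, this excludes forks whatever the other players do. A fork is the only outcome with a positive payoff, so no strategy earns more than $0$. Following the protocol earns exactly $0$. Table~\ref{tab:compare} compares the two routes.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|ll}
\toprule
\textbf{Task} & \textbf{Analysis in~\cite{SG}} & \textbf{This work}\\
\midrule
One block per round & cases on network partitions & two quorums share an honest player\\
Order across rounds & consistency of the view change & induction, using the parent rule\\
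Incentives & cases on deviations and penalties & no strategy earns more than $0$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\subsection{Our Contributions}

\begin{itemize}[leftmargin=12pt]
\item[-] We prove the main theorem of~\cite{SG}, in its strong form with censorship resistance, for all $t<n/4$ and $t+k<n/2$ and for both network models (Theorem~\ref{thm:main}). The protocol is \prft\ completed as in Section~\ref{sec:complete}. Validity and payoffs are read as in the original analysis (Sections~\ref{sec:flavours} and~\ref{sec:game}). The proof consists of one counting claim and two lemmas, and it uses no outside result.
\item[-] In the same setting, the proof shows that the collateral may be $0$, that honest ledgers are exact prefixes of one another, and that the rational players cannot gain even by deviating jointly.
\item[-] We show that the protocol does need completing. If voters perform only the checks listed in~\cite{SG}, a single deviating leader can cause a fork under partial synchrony (Appendix~\ref{app:fork}). Thus the theorem is false on that literal reading, and our parent rule is a real addition to the published text.
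\end{itemize}

An intermediate lemma of~\cite{SG} also asserts that honesty is a dominant strategy. Dominance is not part of the main theorem, and we neither use nor claim it (see Appendix~\ref{app:dominance}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We know of no proof of the theorem other than the original one. The techniques used here all come from earlier work. Our contribution is to show that they suffice for \prft\ and can replace its case analysis.

\paragraph{Byzantine Agreement.} Quorum intersection and locking under partial synchrony go back to Dwork, Lynch and Stockmeyer~\cite{DLS}, and the voting pattern of \prft\ descends from pBFT~\cite{PBFT}. Hirt, Kastrati and Liu-Zhang~\cite{HKL} and Momose and Ren~\cite{MR} study protocols with different thresholds for safety and for liveness. The bounds $n/2$ and $n/4$ are an instance of that trade-off.

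\paragraph{Atomic Broadcast.} Our parent rule, and the induction that goes with it, are the locking argument of Tendermint~\cite{Tendermint} and HotStuff~\cite{HotStuff}. Relaying and growing timeouts are taken from~\cite{Tendermint}. The pause in which a leader learns the other players' locks is used, for example, in HotStuff-2~\cite{HotStuff2}.

\paragraph{Rational Agreement.} Mixtures of byzantine and rational players were studied by Aiyer et al.~\cite{BAR} and Abraham et al.~\cite{ADGH}. TRAP~\cite{TRAP} prevents forks by rewarding players who betray their coalition. Two works are closest to our argument. Flexible BFT~\cite{FBFT} treats its alive-but-corrupt replicas as byzantine when proving safety and as honest when proving liveness. There, their cooperation is an assumption of the fault model, and safety across views relies on status reports gathered in the view change. Our safety proof does not involve the view change. Ranchal-Pedrosa and Marsh~\cite[Theorems~9 and~10]{SNARE} show that, for a single decision with $n=5f+1$, coalitions of at most $3f$ players cannot fork their finalization step. They conclude that honesty is an equilibrium without deposits when $t\le f$. Our incentive step is the same deduction, applied to the repeated game of~\cite{SG}.

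%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Blockchain and Agreement}

A \emph{block} $B$ consists of a round number $r(B)\ge1$, a parent block and a set of transactions. The \emph{genesis} block has round $0$ and no parent. The \emph{chain} of $B$ is $B$ together with its ancestors, and $A\preceq B$ means that $A$ lies on this chain. A player that \emph{finalizes} $B$ outputs every block on the chain of $B$. Its \emph{ledger} consists of the blocks it has output, and is required to be a chain.

\subsection{Flavours of Consensus}\label{sec:flavours}

\begin{definition}[after {\cite[Definitions 1--3]{SG}}]\label{def:robust}
A protocol is \emph{$(t,k)$-robust} if the following hold in the presence of $t$ byzantine and $k$ rational players.
\begin{itemize}[leftmargin=12pt]
\item[-] \textsf{Validity.} (i) Every output block other than genesis was received by an honest player as the proposal of its round. (ii) In all but finitely many rounds with a non-byzantine leader, every honest player outputs the leader's block. In a synchronous network there are no exceptions.
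\item[-] \textsf{Agreement.} For each round, the honest players all output the same block of that round, or all output none.
\item[-] \textsf{$c$-strict ordering.} Delete the last $c$ blocks from any two honest ledgers. Then the shorter is a prefix of the longer.
\item[-] \textsf{Eventual liveness.} A block output by one honest player is eventually output by all of them.
\end{itemize}
It is \emph{strongly} $(t,k)$-robust if it also has \textsf{censorship resistance}: a transaction given to all honest players eventually appears in all their ledgers.
\end{definition}

In~\cite{SG}, validity is phrased informally: a value received by all honest players is agreed upon. The analysis there asserts this for timely rounds with a non-byzantine leader and lets other rounds end in a view change~\cite[Claim~3]{SG}. Part (ii) makes this precise. Part (i) adds that, in any round, if the honest players receive only the proposal $B$, then no other block of that round is output. If ``value'' means an input transaction, the requirement is censorship resistance, which we also prove.

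\subsection{Cryptographic and Network Preliminaries}

All messages are signed, and public keys are known. We treat signatures as unforgeable and identify a block with its hash, ignoring the negligible failure probability as in~\cite{SG}.

In a \emph{partially synchronous} network there are an unknown time $\GST$ and a bound $\Delta>0$ such that a message sent at time $s$ arrives by $\max(s,\GST)+\Delta$. The bound may be unknown too. In a \emph{synchronous} network, $\GST=0$ and $\Delta$ is known. Players start at time $0$, have accurate timers and compute instantly. Only finitely many steps occur in a bounded time interval.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Model}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{The Game}\label{sec:game}

\paragraph{Players.} The players $\mathcal P_1,\dots,\mathcal P_n$ are divided into a byzantine set $T$ of size $t$, a rational set $K$ of size $k$, and an honest set $H$. Honest players follow the protocol, and byzantine players act arbitrarily. As stipulated in~\cite[Section~4.1.1]{SG}, rational players follow the protocol unless a deviation increases their utility. We allow any deviation, including joint ones coordinated with $T$.

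\paragraph{Utility Structure.} The rational players have type $\theta=1$ in the terminology of~\cite{SG}. Their utility is a discounted sum of expected payoffs per round. For a constant $\alpha>0$, the payoff is
\begin{itemize}[leftmargin=12pt]
\item[-] $\alpha$ in a \emph{fork}, where two honest players have output different blocks at the same height;
\item[-] $-\alpha$ under \emph{no progress} or \emph{censorship};
\item[-] $0$ otherwise.
\end{itemize}
A player proved to have deviated also loses its collateral $L\ge0$. A player that follows the protocol never does.

No progress and censorship are defined in~\cite{SG} by conditions on all rounds. We accordingly read them as permanent: the ledger stops growing, or some transaction given to all honest players is never included. An isolated view change is not charged. This agrees with~\cite[Appendix~F]{SG}, where honest play has utility $0$.

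\subsection{Threat Model}

Throughout the paper,
\[
t_0=\lceil n/4\rceil-1,\qquad q=n-t_0,\qquad t\le t_0,\qquad t+k<n/2 .
\]
A \emph{quorum} is a set of at least $q$ players. The players outside $T$ form a quorum, and $T$ does not.

\begin{claim}\label{claim:quorum}
Every set of more than $n/2$ players contains an honest player. In particular, any two quorums share an honest player.
\end{claim}
\begin{proof}
Only $t+k<n/2$ players are not honest. Two quorums share at least $n-2t_0>n/2$ players.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{\prft: The Rational Consensus Protocol}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We restate the protocol from~\cite[Figure~1 and Section~5.2]{SG} and then list what we add.\footnote{The prose of~\cite{SG} also mentions committing to an empty value. Its Figure~1 has no such step, and we follow the figure.}

\subsection{Protocol}

Each player goes through rounds $1,2,\dots$ in order. The leader of round $r$ is $\mathcal P_{1+(r\bmod n)}$. An \emph{$X$ certificate} for $B$ is a set of messages $X(B)$ signed by a quorum. A block is \emph{tentative} if it has a \msg{Commit} certificate or is genesis. A player \emph{double-signs} if it signs messages of one kind (\msg{Propose}, \msg{Vote}, \msg{Commit} or \msg{Reveal}) for two blocks of the same round.

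Players keep all messages and apply a rule as soon as its condition holds. Rules 1--4 concern only blocks of the player's current round $r$. Each is applied at most once per round, and not after the player has sent $\msg{CommitView}(r)$.

\begin{enumerate}[leftmargin=18pt]
\item \textbf{Propose.} The leader constructs a block $B$ and broadcasts $\msg{Propose}(B)$.
\item \textbf{Vote.} On the leader's proposal of a valid block $B$, broadcast $\msg{Vote}(B)$.
\item \textbf{Commit.} On a \msg{Vote} certificate for $B$, broadcast $\msg{Commit}(B)$ with that certificate.
\item \textbf{Reveal.} On a \msg{Commit} certificate for $B$, broadcast $\msg{Reveal}(B)$ with that certificate.
\item \textbf{Finalize.} If the \msg{Reveal} messages of a round prove that more than $t_0$ players double-signed, broadcast this proof in an \msg{Expose} message, which burns their collateral. Otherwise, on a \msg{Reveal} certificate for a block $B$ of that round, or on $\msg{Final}(B)$ from more than $n/2$ players, finalize $B$ and broadcast $\msg{Final}(B)$.
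\end{enumerate}

\subsection{View Change}

A round has four \emph{phases}, in which a player waits in turn for a proposal signed by the leader, a \msg{Vote} certificate, a \msg{Commit} certificate, and finalization. In its current round $r$, a player also applies these rules.

\begin{enumerate}[leftmargin=18pt,start=6]
\item \textbf{Complain.} Broadcast a \msg{ViewChange} message naming $r$ and the current phase if that phase has lasted for time $\tau_r$. Do the same on seeing that the leader, or more than $t_0$ players, double-signed in round $r$.
\item \textbf{Abandon.} On \msg{ViewChange} messages for round $r$ and one phase from a quorum that includes oneself, broadcast $\msg{CommitView}(r)$ with these messages. Do the same on receiving a $\msg{CommitView}(r)$ that carries such messages from any quorum.
\item \textbf{Advance.} Enter round $r+1$ once one has finalized a block of round $r$, or holds $\msg{CommitView}(r)$ from a quorum, or holds a valid \msg{Expose} for round $r$.
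\end{enumerate}

\subsection{Completing the Specification}\label{sec:complete}

The description in~\cite{SG} does not say how a parent is chosen or checked, how long the timeouts are relative to network delay, or how late messages are treated. We fix these points, and two small slips, as follows.

\begin{description}[leftmargin=12pt]
\item[(C1) Parent rule.] A player's \emph{lock} in round $r$ is the last round before $r$ in which it sent a \msg{Reveal}, or $0$ if there is none. It regards a block of round $r$ as \emph{valid} once it holds evidence that the parent $A$ is tentative and
\[
\text{lock}\ \le\ r(A)\ <\ r .
\]
The leader proposes at time $\tau_r/2$ after entering round $r$. As parent it takes the tentative block of highest round below $r$ that it knows. It includes all transactions it has received that are not yet on that chain.

\item[(C2) Relaying.] A player forwards each new correctly signed message to everyone, and a message naming a block travels with the block's chain. This subsumes the forwarding on request in~\cite[Section~5.2]{SG}. Rule 5 stays active for every round, including abandoned ones.

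\item[(C3) Timeouts.] We set $\tau_r=11\Delta$ if $\Delta$ is known, and $\tau_r=r$ otherwise.

\item[(C4) Counting.] The leader votes like every other player, and $q$ \msg{CommitView} messages suffice in rule 8. The pseudocode of~\cite{SG} omits the leader's vote, and its view change asks for more than $q$ messages. Either would let $t_0$ silent players stop the protocol.
\end{description}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analysis of \prft}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We first rule out forks without any assumption on the rational players. We then prove progress when they follow the protocol. The theorem follows by comparing utilities.

By Claim~\ref{claim:quorum}, every certificate has an honest signer. So a block with a \msg{Reveal} certificate has a \msg{Commit} certificate, a block with a \msg{Commit} certificate has a \msg{Vote} certificate, and a block with a \msg{Vote} certificate was proposed by the leader of its round. Moreover, a block finalized under rule 5 has a \msg{Reveal} certificate. Indeed, more than $n/2$ \msg{Final} messages include an honest one, and the first honest player to send one must have seen a certificate.

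\begin{lemma}[No fork]\label{lem:safe}
Whatever the players in $K\cup T$ do, and whatever the delays, all blocks output by honest players lie on one chain. Rounds increase strictly along this chain, and each block on it other than genesis received an honest vote.
\end{lemma}
\begin{proof}
Let $B$ have a \msg{Reveal} certificate. We show by induction on $r(B')$ that $B\preceq B'$ for every $B'$ with a \msg{Vote} certificate and $r(B')\ge r(B)$.

If $r(B')=r(B)$, the two \msg{Vote} certificates share an honest signer. That player votes once per round, so $B'=B$.

If $r(B')>r(B)$, some honest player both revealed $B$ and voted for $B'$. Its lock in round $r(B')$ was at least $r(B)$. By (C1), the parent $A$ of $B'$ is tentative and $r(B)\le r(A)<r(B')$. So $A$ has a \msg{Vote} certificate, and $B\preceq A\preceq B'$ by induction.

Thus, of any two finalized blocks, one lies on the chain of the other. Finally, by (C1), the parent of a block with a \msg{Vote} certificate is tentative and has a smaller round. Applying this down the chain gives the last assertion.
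\end{proof}

For the next lemma, suppose that all players outside $T$ follow the protocol, and call them \emph{followers}. Call round $r$ \emph{good} if its leader is a follower, $\tau_r>10\Delta$, and no follower enters it before $\GST$.

\begin{lemma}[Progress]\label{lem:live}
If all players outside $T$ follow the protocol, then:
\begin{enumerate}[label=(\alph*),leftmargin=22pt]
\item if a follower finalizes a block or enters a round at time $s$, all followers do so by $\max(s,\GST)+\Delta$;
\item every follower enters every round;
\item in a good round the leader proposes a block, and every follower finalizes it.
\end{enumerate}
\end{lemma}
\begin{proof}
At most $t_0$ players double-sign, so there is never a valid \msg{Expose}.

(a) Finalizing and advancing are then triggered by holding suitable messages, and by nothing else. By (C2), whatever one follower holds at time $s$, all hold by $\max(s,\GST)+\Delta$.

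(b) Otherwise, by (a), all followers stay in some round $r$ forever. If none sent $\msg{CommitView}(r)$, then by (C2) they would all end up in the same phase, time out in it, and trigger rule 7. So one of them sends $\msg{CommitView}(r)$. By rule 7 they all do, and by rule 8 they advance, a contradiction.

(c) Let $s$ be the first time a follower enters the good round $r$. Before time $s+\tau_r$, no follower complains in round $r$, and hence none abandons it. Until then, a follower can leave the round only by finalizing the leader's proposal, which is the only block of round $r$ that can get a certificate.

By (a), all followers have entered round $r$ by $s+\Delta$. So the leader proposes a block $B$ at a time $p$ with
\[
s+2\Delta\ <\ s+\tau_r/2\ \le\ p\ \le\ s+\tau_r/2+\Delta\ <\ s+\tau_r-4\Delta .
\]
The followers sent their \msg{Reveal} messages for earlier rounds by $s+\Delta$, so the leader holds all of them at time $p$. Hence the round of the parent of $B$ is at least every follower's lock. By (C2), all followers find $B$ valid by $p+\Delta$.

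Suppose no follower finalizes $B$ before $p+4\Delta$. Then all of them remain in round $r$ until that time. They form a quorum, so they all vote for $B$ by $p+\Delta$, commit by $p+2\Delta$, reveal by $p+3\Delta$, and finalize $B$ at $p+4\Delta$. In either case some follower finalizes $B$, and by (a) all do.
\end{proof}

\begin{theorem}\label{thm:main}
Let $t\le\lceil n/4\rceil-1$ and $t+k<n/2$. Let the rational players have type $\theta=1$, with the utilities of Section~\ref{sec:game} and any collateral $L\ge0$. In a synchronous or partially synchronous network, \prft\ with \textup{(C1)--(C4)} is strongly $(t,k)$-robust in the sense of Definition~\ref{def:robust}, for every $c\ge0$. No individual or joint deviation increases the utility of any rational player.
\end{theorem}
\begin{proof}
Suppose first that the rational players follow the protocol. Lemma~\ref{lem:safe} gives ordering for $c=0$, and hence for every $c$. It also gives validity~(i). Lemma~\ref{lem:live}(a) gives eventual liveness. By Lemma~\ref{lem:safe} at most one block of each round is output, so agreement follows.

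By (C3), all but finitely many rounds led by followers are good, and in a synchronous network all of them are. So Lemma~\ref{lem:live}(b,c) gives validity~(ii). Given a transaction held by all honest players, take a later good round with an honest leader. By (C1) the transaction is on the chain of that leader's block, which every honest player outputs. This is censorship resistance.

There is thus no fork, halt, censorship or penalty, and every rational player has utility $0$, whatever $T$ and the network do. Under any other strategies, Lemma~\ref{lem:safe} still excludes a fork, so every rational player has utility at most $0$. No deviation is profitable. The rational players therefore do follow the protocol, and the properties above hold.
\end{proof}

The honest profile gives every rational player the highest utility available in the game. In particular, no other equilibrium is better for any of them, which is the concern that~\cite{SG} raises about TRAP.

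%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion \& Future Work}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Once \prft\ is completed by (C1)--(C4), its robustness for $t<n/4$ and $t+k<n/2$ rests on two facts. Any two quorums share an honest player, and the non-byzantine players form a quorum. The first removes the only reward for deviating, and the second lets honest play avoid every loss. Proofs of fraud and collateral are not needed in this range.

\medskip\noindent\textbf{Future Work.} We have not tried to limit the cost of relaying or to remove the leader's pause, and we make no claim about message complexity. It would also be interesting to analyse utilities that charge for each failed round.

\appendix

\section{A Fork without a Parent Rule}\label{app:fork}

The proof of Theorem~\ref{thm:main} does not depend on either appendix.

The checks on a proposal listed in~\cite[Section~5.1]{SG} concern only its hash and its signature. They are not enough, even if a voter also insists that the proposal extend every block it has finalized.

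Take $n=9$, so that $t_0=2$ and $q=7$. Let everyone be honest except the leader of round $2$, and fix an honest player $X$. The following all happens before $\GST$.
\begin{enumerate}[leftmargin=18pt]
\item Round $1$ runs normally until all nine players have sent $\msg{Reveal}(B)$. These messages are delivered only to $X$, who outputs $B$. All other copies, and everything $X$ sends from then on, are delayed until $\GST$.
\item The other eight players time out in the last phase. They exchange eight \msg{ViewChange} and eight \msg{CommitView} messages, and enter round $2$ having finalized nothing.
\item The leader of round $2$ proposes a child $B'$ of genesis and otherwise follows the protocol. The eight players vote for, commit, reveal and output $B'$.
\end{enumerate}
Honest players have now output different blocks at height $1$. Eventual liveness would put both blocks into every honest ledger, which is impossible for a chain. So robustness fails for every $c$. Nobody has double-signed, so no collateral is burnt, and a rational leader gains from the fork. The execution works with or without the corrections in (C4).

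Steps 1 and 2 also show that one honest player can finalize in a round that the others abandon, contrary to the consistency property in~\cite[Claim~2]{SG}. Under (C1) this is harmless: the players have lock $1$ in round $2$ and reject $B'$.

\section{Dominant Strategies}\label{app:dominance}

Lemma~4 of~\cite{SG} states that honesty is a best response to all strategies of the other rational players. This fails if strategies may send and react to arbitrary messages, as we allow. Take $n=9$, $t=1$ and $k=3$, with the byzantine player silent. Let two of the rational players stay silent until the third sends them a signal that is not part of the protocol, and follow the protocol from then on.

If the third player is honest, only $6<q$ players are active. No block is finalized, and its utility is negative. If it sends the signal at time $0$, the signal arrives at once, and it then follows the protocol, its utility is $0$. So honesty is not dominant. Theorem~\ref{thm:main} needs only that no coalition gains by departing from the honest profile.

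\end{document}
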